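# Tempering Networks for Cut-Bayesian Posterior Computation: Nearly Matching Black-Box Bounds for Every Cut Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathews, Gopalan, Gattiker, Smith and Francom estimate cut-posterior expectations by carrying particles through independent draws of the cut parameters, aided by tempering or a travelling salesman ordering. We ask how far any method can improve on this when the Markov kernels are black boxes with relaxation time $\tau$ and the log conditional posterior is $L$-Lipschitz in the $k$ cut parameters. For every cut distribution $p$, the worst-case cost of accuracy $\epsilon$ is of order $\tau(\epsilon^{-2}+L\,T_p(\epsilon))$, where $T_p$ is a network length defined by an average-distance problem with exponent one half. This holds up to a constant rescaling of $\epsilon$, a squared iterated logarithm in the first term, and a factor $k^4$ in the second. The lower bound covers adaptive methods and rests on a fixed-point argument. For sufficiently heavy tails, every path through $\epsilon^{-2}$ independent draws is polynomially longer than necessary. For the bivariate Cauchy distribution, $T_p(\epsilon)\asymp\epsilon^{-1}\log^{3/2}(1/\epsilon)$, while such a path has length $\Omega(\epsilon^{-3/2})$ with high probability even after a fraction $\epsilon$ of the draws is discarded.

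## 1 Introduction

A model of a physical system often inherits parameters from submodels that are trusted more than the assembled whole. Cut-Bayesian inference holds the distribution of these parameters fixed and averages the conditional posterior of the others over it (Plummer, 2015). Computing the average requires visits to many conditional posteriors. When Markov chains mix quickly only from warm starts, particles must be carried from one cut value to the next, and the distance travelled becomes part of the cost. Our objective is to determine how much travel is unavoidable.

Mathews et al. (2024) run sequential Monte Carlo (SMC) through about $\epsilon^{-2}$ independent cut draws with at least $\epsilon^{-2}$ particles. They prove concentration using the results of Marion et al. (2023). They propose shortening the jumps by linear tempering or by a travelling salesman ordering, and they close by asking whether dependent draws could give better bounds.

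Other approaches to cut posteriors use couplings (Jacob et al., 2020) or stochastic approximation (Liu and Goudie, 2022). For general SMC, Le Fay et al. (2026) traverse $n$ nearby targets and estimate an expectation under the last with $O(\tau(n+\epsilon^{-2})\log n)$ transitions. Their sequence of targets is given in advance. We know of no earlier lower bound for cut posteriors that lets the method choose which cut values to visit.

Our main results are:

1. a lower bound for every cut distribution and every adaptive black-box method, in terms of one geometric quantity $T_p$;
2. a method that needs only draws from the cut distribution and attains this bound up to the factors listed in the abstract;
3. the exact order of $T_p$ for uniform, normal and Student distributions in fixed dimension $k\ge2$. The travelling salesman path has the optimal order of length in the uniform case and is polynomially too long for sufficiently heavy tails.

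Several ingredients are classical. Travel cost in sampling goes back to Mahalanobis (1940), and sampling inversely to the square root of cost is standard (Cochran, 1977). The average-distance problem is due to Buttazzo et al. (2002), and Mosconi and Tilli (2005) found its asymptotics for densities on bounded domains. Our lower bound uses random labels as in Childs et al. (2003), shifted grids as in Chan (1998), and an inclusion-probability inequality in the spirit of Godambe and Joshi (1965). It also uses filtering and moat arguments from network design (Goemans and Williamson, 1995; Gupta et al., 2001). Our upper bound combines Plummer's tempered moves, the usual $L^2$ analysis of annealing (e.g. Lovász and Vempala, 2006), and multilevel Monte Carlo (Giles, 2008). To our knowledge, the characterization by $T_p$ and the fixed-point construction behind it are new.

Section 2 gives the computational model, the method and the two theorems. Section 3 treats a Gaussian computer model, Section 4 evaluates $T_p$, and Section 5 discusses what remains open. Proofs are in the appendices.

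## 2 Background, Network Method, and Complexity Bounds

Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $d(\nu,\Gamma)$ is the Euclidean distance from a point to a set.

### 2.1 Cut-Bayesian Posteriors and Black-Box Methods

Let the cut parameter $\nu\in\mathbb R^k$ have cut distribution $p$, and let $\mu_\nu=\pi(\cdot\mid\mathbf y,\nu)$ be the conditional posterior of $\theta$. For $|g|\le1$ we wish to estimate
$$\pi^{cut}(g)=\iint g(\nu,\theta)\,\mu_\nu(d\theta)\,p(d\nu).$$
Exact draws are available at one starting cut value, which we place at the origin. Each $\nu$ has a $\mu_\nu$-invariant Markov kernel $K_\nu$. Fix $L>0$ and an integer $\tau\ge1$.

**Assumption 1.** For all $\nu,\nu'\in\mathbb R^k$, $\ \mu_\nu\le e^{L\|\nu-\nu'\|}\mu_{\nu'}$.

**Assumption 2.** For all $\nu$ and all $f\in L^2(\mu_\nu)$ of mean zero, $\ \|K_\nu^\tau f\|_{L^2(\mu_\nu)}\le e^{-1}\|f\|_{L^2(\mu_\nu)}$.

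Assumption 1 holds if the unnormalized log posterior is $L/2$-Lipschitz in $\nu$. Section 2.4 weakens both assumptions.

A *method* performs finitely many of the following operations, chosen adaptively and possibly at random:

- draw from $K_\nu(\theta,\cdot)$ for any $\nu$ and $\theta$, at cost $1$;
- draw from $\mu_0$, at cost $\tau$;
- draw from $p$, or evaluate $g$ or the density of $\mu_\nu$ at any point, at no cost.

It *achieves accuracy $\epsilon$ at cost $B$* if, for every $(\mu,K,g)$ satisfying the assumptions, with probability at least $3/4$ it spends at most $B$ and returns a value within $\epsilon$ of $\pi^{cut}(g)$. All three SMC variants of Mathews et al. are methods in this sense.

### 2.2 Networks and the Lower Bound

A *network* $\Gamma$ is a connected finite union of line segments that contains the origin. We allow $\Gamma=\{0\}$ and write $|\Gamma|$ for the length. Define
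$$\Phi_p(\Gamma,\ell)=\int\min\Big\{1,\sqrt{d(\nu,\Gamma)/\ell}\Big\}\,p(d\nu),$$
$$T_p(\epsilon)=\inf\big\{\ell>0:\ \Phi_p(\Gamma,\ell)\le\epsilon\text{ for some network with }|\Gamma|\le\ell\big\}.\tag{1}$$
This is finite for every $p$. It is nonincreasing in $\epsilon$ and scales linearly when $p$ is dilated.

To interpret (1), suppose particles are stored along $\Gamma$, so that a sample at $\nu$ needs a further journey of length $d=d(\nu,\Gamma)$. Spend a total length $\ell$ on such journeys, with destinations drawn proportionally to $p/\sqrt d$. The standard error is then about $\int\sqrt{d/\ell}\,dp$. Points farther than $\ell$ are abandoned and contribute their mass as bias. The first theorem says that no method does much better.

**Theorem 1.** *Let $p$ be any probability measure on $\mathbb R^k$ and let $0<\epsilon\le1/150$. If a method achieves accuracy $\epsilon$ at cost $B$ under Assumptions 1 and 2, then*
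$$B\ \ge\ c\,\tau\left(\epsilon^{-2}+k^{-4}L\,T_p(150\epsilon)\right).$$
*This holds even if the method knows $p$, the densities are normalized, the kernels are reversible, and $g$ depends only on $\theta$.*

The proof is in Appendix A. We take $g$ to be a sum of randomly signed bumps, and the difficulty is to choose their widths. The argument needs each width to be comparable to the distance at which the method typically passes that location. An adaptive method, however, changes its route when the bumps change. Brouwer's theorem supplies widths that match the route taken in response to those same widths.

### 2.3 Network Cut-Bayes Method

To *move* a particle to $\nu$ is to apply $P_\nu=K_\nu^\tau$ to it. Let $J=\log^*(150/\epsilon)$, the least height of a tower of twos that is at least $150/\epsilon$. Set $m_0=J$ and $m_j=2^{m_{j-1}}$, and let $I$ be the first index with $2^{m_I}\ge150/\epsilon$.

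1. Draw $\lceil400/\epsilon^2\rceil$ independent values from $p$, with empirical distribution $\hat p$.
2. Set $\ell=T_{\hat p}(\epsilon/4)+1/L$. Choose a network with $|\Gamma|\le\ell$ and $\Phi_{\hat p}(\Gamma,\ell)\le\epsilon/4$.
3. Take a walk of length at most $2\ell$ that starts at $0$ and covers $\Gamma$, and mark points along it at spacing $1/L$. Draw one particle from $\mu_0$, move it through the marked points, and store its state at each.
4. Put $A=\{\nu:d(\nu,\Gamma)\le\ell\}$ and $\kappa(\nu)=J^2+L\,d(\nu,\Gamma)$. Define
$$Z=\int_A\kappa^{-1/2}d\hat p,\qquad H=\int_A\kappa^{1/2}d\hat p,\qquad w=Z\sqrt\kappa,\qquad q=\mathbf 1_A\,\hat p/w.$$
An *excursion* draws $\nu\sim q$ and copies the particle stored at the nearest marked point. It brings the copy to $\nu$ by $\lceil L\,d(\nu,\Gamma)\rceil+1$ equally spaced moves along a straight line.
5. From the end of an excursion, let $Y_m$ be the average of $g(\nu,\cdot)$ over steps $m+1,\dots,2m$ of a chain with kernel $P_\nu$. Set $D_0=Y_{m_0}$. For $j\ge1$, let $D_j$ be $Y_{m_j}$ minus the average of $\lceil m_j/m_{j-1}\rceil$ copies of $Y_{m_{j-1}}$, all run independently from the same particle.

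With $n_0=\lceil14000\,ZH/\epsilon^2\rceil$ and $n_j=\lceil n_0J/m_j\rceil$, the estimate is
$$\hat g=\sum_{j=0}^I\frac1{n_j}\sum_{i=1}^{n_j}w(\nu_{ji})\,D_{ji},\tag{2}$$
where each $D_{ji}$ is a copy of $D_j$ from a new excursion, with destination $\nu_{ji}$. The levels $j\ge1$ remove the burn-in bias. They need no coupling of chains.

**Theorem 2.** *Let $p$ be any probability measure on $\mathbb R^k$ and let $0<\epsilon<1$. Under Assumptions 1 and 2, the network method achieves accuracy $\epsilon$ at cost*
$$C\,\tau\left(J^2\epsilon^{-2}+L\,T_p(\epsilon/150)\right).$$

The proof is in Appendix B. For fixed $k$, Theorems 1 and 2 agree up to a constant whenever $T_p(\epsilon/150)=O(T_p(150\epsilon))$ and the travel term is the larger term in Theorem 2. Step 2 involves only the cut draws, and we do not count its running time.

### 2.4 $\chi^2$ Bounds and Warm Mixing Times

Mathews et al. work with $\chi^2$-divergences and the warm mixing time $\tau_\nu(\eta,2)$. This is the number of steps after which every initial law bounded by $2\mu_\nu$ is within $\eta$ of $\mu_\nu$ in total variation. Hypotheses of this kind also suffice.

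**Corollary 1.** *In place of Assumptions 1 and 2, suppose that $\chi^2(\mu_\nu\|\mu_{\nu'})\le2$ whenever $\|\nu-\nu'\|\le1/L$. Let*
$$n=\epsilon^{-2}+L\,T_p(\epsilon/150),\qquad t\ge\sup_\nu\tau_\nu(cn^{-3},2).$$
*Then one draw from $\mu_0$ and $Cnt$ transitions give accuracy $\epsilon$ with probability at least $3/4$.*

Assumptions 1 and 2 imply this $\chi^2$ bound and $\tau_\nu(\eta,2)\le\tau\lceil\log(1/\eta)\rceil$. Theorem 1 therefore also holds for the larger class defined by these two conditions, on which Corollary 1 gives cost $O(\tau n\log n)$.

## 3 Particle Methods for a Gaussian Computer Model

The instances in Theorem 1 hide their states behind random labels. For particle methods with local kernels, the same obstruction appears in the computer model of Mathews et al. (2024, Section 3). Take their simulator to be a multiple of the identity. After an affine change of $\theta$,
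$$\mu_\nu=\mathcal N_k(L\nu,I_k).$$
Let $K_\nu$ be random-walk Metropolis with $\mathcal N_k(0,I_k/k)$ increments. Call a method a *particle method* if it starts transitions and evaluates $g$ only at values of $\theta$ returned by earlier transitions or initial draws.

**Corollary 2.** *Let $p$ be arbitrary and $0<\epsilon\le1/150$. Let $B$ be the least number of transitions and initial draws with which a particle method attains accuracy $\epsilon$ with probability $3/4$ in this model, for every $|g|\le1$. With $n$ as in Corollary 1 and constants depending only on $k$,*
$$c_k\left(\epsilon^{-2}+L\,T_p(150\epsilon)\right)\le B\le C_k\,n\log n.$$

The upper bound follows from Corollary 1. Indeed, $1+\chi^2(\mu_\nu\|\mu_{\nu'})=e^{L^2\|\nu-\nu'\|^2}$, and this kernel has a positive absolute spectral gap depending only on $k$ (Andrieu et al., 2024). The lower bound is proved in Appendix A.2. The restriction to particle methods matters, since a known Gaussian can be sampled directly.

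## 4 Application to Light and Heavy Tails

We now compare $T_p$ with paths through independent draws. Here $k\ge2$, $\epsilon\to0$, and implied constants may depend on $k$ and $p$. The following class includes the Student distributions with $\alpha$ degrees of freedom.

**Proposition 1.** *Suppose $p$ has a density bounded above and below by positive multiples of $(1+\|\nu\|)^{-k-\alpha}$, where $\alpha>0$. Put $\alpha_*=k/(2k-2)$.*

*(a) We have*
$$T_p(\epsilon)\asymp\begin{cases}\epsilon^{-2+2/k},&\alpha>\alpha_*,\\ \epsilon^{-2+2/k}\log^{2-1/k}(1/\epsilon),&\alpha=\alpha_*,\\ \epsilon^{-1/\alpha},&\alpha<\alpha_*.\end{cases}$$
*The first rate also holds for nondegenerate normal distributions and uniform distributions on boxes.*

*(b) Draw $S\ge\epsilon^{-2}$ independent points from $p$. With probability tending to one, every path through all but $\epsilon S$ of them has length $\Omega(\epsilon^{-1/\alpha-1+1/k})$.*

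The proof is in Appendix C.

Any $S$ points in a box lie on a path of length $O(S^{1-1/k})$ (Few, 1955). For uniform cut distributions, such as the one in the reactor example of Mathews et al., the shortest path through $O(\epsilon^{-2})$ draws therefore has length $O(T_p(\epsilon))$. By Theorem 1, dependent or adaptive draws cannot improve this order in the worst case.

For $\alpha<k/(k-1)$, part (b) exceeds part (a) by a power of $1/\epsilon$. Tempering in steps of size $O(1/L)$ needs a number of stages at least proportional to $L$ times the path length. For the bivariate Cauchy distribution with $L=1/\epsilon$, any ordering of the draws thus needs $\Omega(\epsilon^{-5/2})$ such stages, even after the discarding allowed in (b). In contrast, Theorems 1 and 2 show that the optimal cost is
$$\Theta\big(\tau\,\epsilon^{-2}\log^{3/2}(1/\epsilon)\big).$$

## 5 Conclusion and Discussion

Under Assumptions 1 and 2, the black-box cost of a cut-posterior expectation depends on the cut distribution through $T_p$, up to the stated factors. This answers the question about dependent draws in a worst-case sense. They cannot shorten the travel by more than a constant for a uniform distribution in fixed dimension. For heavy tails, weighted resampling that favours cheap destinations shortens it by a power of $1/\epsilon$.

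We have not determined the correct dependence on $k$, or whether the factor $J^2$ is necessary. We have also not given an efficient algorithm for choosing the network. Finally, Theorem 1 concerns black-box kernels, and methods that use more of a model's structure can be cheaper.

## Appendix A: Proof of Theorem 1

### A.1 A General Result for Lattice Exploration

Fix an integer $M\ge400/\epsilon^2$. Let $\lambda$ be a probability measure on $\mathbb Z^k\times\{1,\dots,M\}$ whose atoms have mass at most $1/M$, and write $\lambda(z)=\sum_i\lambda(z,i)$. Each pair carries an unknown sign $x(z,i)\in\{\pm1\}$. The target is $\lambda(x)=\sum_{z,i}\lambda(z,i)x(z,i)$.

An *explorer* is a randomized procedure that grows a finite set $V\subset\mathbb Z^k$ from $\{0\}$. Each new site must be at sup-distance $1$ from an earlier one. The explorer sees all signs at each site of $V$ and finally returns an estimate $\hat g$. We write $d_\infty$ for sup-distance.

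**Lemma 1.** *Suppose that for every $x$ an explorer has $\mathbb E|V|\le v$ and $\mathbb P(|\hat g-\lambda(x)|>\epsilon)\le1/400$. Put $\ell=1024k^{5/2}v+32k^{3/2}\epsilon^{-2}$. Then some network with $|\Gamma|\le\ell$ satisfies*
$$\sum_z\lambda(z)\min\Big\{1,\sqrt{d(z,\Gamma)/\ell}\Big\}\le146\epsilon.$$

We first show how to turn a random explored set into a fixed network.

**Lemma 2.** *Let $V$ be a random set grown as above, with $\mathbb E|V|\le v$. Let $\Lambda\subset\mathbb Z^k$ be finite and contain $0$. Suppose $\rho:\Lambda\to[0,\infty)$ satisfies $\rho(0)=0$ and $\mathbb P(d_\infty(z,V)\le\rho(z))\ge1/2$ for all $z\in\Lambda$. Then some network has $|\Gamma|\le8\sqrt k\,v$ and $d(z,\Gamma)\le4\sqrt k\,\rho(z)$ for all $z\in\Lambda$.*

*Proof.* All distances are sup-distances until the last sentence. Start with $Y=\{0\}$, scan $\Lambda$ in nondecreasing order of $\rho$, and add $z$ to $Y$ if $d_\infty(z,Y)>4\rho(z)$. At the end $d_\infty(z,Y)\le4\rho(z)$ on $\Lambda$, and distinct $y,y'\in Y$ satisfy
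$$\|y-y'\|_\infty>4\max\{\rho(y),\rho(y')\}.\tag{3}$$

For $u>0$, join points of $Y$ at distance at most $2u$, and let $N(u)$ be the number of components. Call a component *good* if it omits $0$ and contains some $y$ with $\rho(y)\le u$. Let $N_+(u)$ be the number of good components.

Connect $V$ by a tree of $|V|-1$ straight edges of length $1$. The tree contains $0$, which is farther than $2u$ from any good component. It comes within $u$ of a given good component with probability at least $1/2$. In that case it contains a point at distance exactly $u$ from that component, and this point is farther than $u$ from every other component. Hence the expected number of points of the tree with $d_\infty(\cdot,Y)=u$ is at least $N_+(u)/2$.

The integral of this number over $u$ is the total variation of $d_\infty(\cdot,Y)$ along the tree, which is at most $|V|-1$. Therefore $\int_0^\infty N_+(u)\,du\le2v$.

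By (3), a component that omits $0$ and is not good is a singleton $\{y\}$ with $u<\rho(y)$. The same singleton is a good component for $\rho(y)\le u\le2\rho(y)$. Thus $\int(N-1)\,du\le2\int N_+\,du\le4v$. By Kruskal's algorithm, a minimum spanning tree of $Y$ has length $2\int(N-1)\,du\le8v$. Take this tree as $\Gamma$ and use $\|\cdot\|\le\sqrt k\,\|\cdot\|_\infty$. ∎

*Proof of Lemma 1.* Choose a finite $\Lambda\ni0$ with $\sum_{z\in\Lambda}\lambda(z)\ge1-\epsilon$.

**Step 1: a family of priors.** For each $r\in\{1,2,4,\dots\}$ and $s\in\{0,\dots,2k-1\}$, delete from $\mathbb Z^k$ every point having a coordinate with $\lfloor z_i/r\rfloor\equiv s\pmod{2k}$. What remains is a union of cubes with $(2k-1)r$ points per side, at mutual sup-distance greater than $r$. We give each such cube $Q$ the *scale* $r_Q=r$. A site is deleted for at most $k$ values of $s$, so it lies in between $k$ and $2k$ cubes of each scale.

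For $\rho$ in the compact convex set $\mathcal R=\prod_{z\in\Lambda}[0,\|z\|_\infty]$, define
$$\psi_Q(z)=\frac{\mathbf 1\{z\in Q\cap\Lambda\}}{2k}\left(1-\Big|\log_2\frac{\rho(z)}{8k\,r_Q}\Big|\right)_+,$$
with value $0$ when $\rho(z)=0$. These weights are continuous in $\rho$, and only finitely many cubes can have nonzero weight. They satisfy
$$\sum_Q\psi_Q(z)\le1\ \text{ always},\qquad\sum_Q\psi_Q(z)\ge\tfrac12\ \text{ if }z\in\Lambda\text{ and }\rho(z)\ge8k.\tag{4}$$

Draw independent fair signs $\xi_Q$. Given these, draw the $x(z,i)$ independently with means $\sum_Q\xi_Q\psi_Q(z)$. Signs outside $\Lambda$ are fair, so the law of $x$ is continuous in $\rho$ in total variation. The same is then true of the law of $V$.

**Step 2: the fixed point.** Let $F_z$ be the distribution function of $d_\infty(z,V)\in[0,\|z\|_\infty]$ under this prior, and set
$$\rho'(z)=4\int_{1/2}^{3/4}F_z^{-1}(u)\,du.$$
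The $L^1$ distance between two quantile functions equals that between the distribution functions. So $\rho\mapsto\rho'$ is a continuous map of $\mathcal R$ into itself, and Brouwer's theorem gives a fixed point.

Fix this $\rho$ and its prior, and extend $\rho$ to $\mathbb Z^k$ by the same formula. Since $d_\infty(\cdot,V)$ is $1$-Lipschitz in sup-distance, so are its quantiles, and so is $\rho$. Moreover $\rho(0)=0$ and
$$\mathbb P\big(d_\infty(z,V)\le\rho(z)\big)\ge\tfrac12,\qquad\mathbb P\big(d_\infty(z,V)<\rho(z)\big)\le\tfrac34.\tag{5}$$

**Step 3: inclusion probabilities.** From now on we consider only cubes with $\psi_Q\not\equiv0$. Let $\pi_Q=\mathbb P(V\cap Q\ne\emptyset)$, and let $Q^+$ be the set of sites within sup-distance $r_Q/2$ of $Q$.

Some $z\in Q$ has $4kr_Q<\rho(z)<16kr_Q$, and all of $Q^+$ lies within $2kr_Q$ of this $z$. Hence (5) and the Lipschitz property give
$$\pi_Q\le\tfrac34,\qquad 2kr_Q<\rho<18kr_Q\ \text{ on }Q^+.\tag{6}$$
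In particular $0\notin Q^+$. So if $V$ meets $Q$, it has at least $r_Q/2$ sites in $Q^+$.

By (6), a site belongs to sets $Q^+$ of at most four scales. For fixed $r$ and $s$ these sets are disjoint, so a site belongs to at most $8k$ of them in all. Consequently
$$\sum_Q\pi_Q\,r_Q\le16kv.\tag{7}$$

**Step 4: the fluctuation of the target.** Put
$$a_Q=\sum_z\lambda(z)\psi_Q(z),\qquad G=\sum_Qa_Q\xi_Q,\qquad\sigma^2=\sum_Qa_Q^2.$$
Given $\xi$, the target $\lambda(x)$ has mean $G$ and variance at most $1/M$. Chebyshev's inequality gives
$$\mathbb P\big(|\hat g-G|>2\epsilon\mid\xi\big)\le1/200\quad\text{for every }\xi.\tag{8}$$

Let the *record* consist of the explorer's internal randomness, everything it sees, and the values $\xi_Q$ for cubes met by $V$. The likelihood of the observed signs involves only these $\xi_Q$. Given the record, the other $\xi_Q$ are therefore independent and fair.

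Let $X$ be their contribution to $G$, and let $U$ be its conditional variance. We have $U\le\sigma^2$, and $\mathbb EU\ge\sigma^2/4$ by (6). Thus $\mathbb P(U\ge\sigma^2/8)\ge1/7$.

Given the record, $X$ is symmetric with fourth moment at most $3U^2$. By the Paley–Zygmund inequality, each of the events $X\ge\sqrt{U/2}$ and $X\le-\sqrt{U/2}$ has conditional probability at least $1/24$. Both $\hat g$ and $G-X$ are determined by the record, so $\mathbb P(|\hat g-G|\ge\sigma/4)\ge1/168$. Comparison with (8) yields $\sigma\le8\epsilon$.

**Step 5: an undetectable tilt.** Let $b_Q=\min\{1,\sqrt{r_Q/(16kv)}\}$. Let $\mathbb P_b$ be the law obtained by giving the independent signs $\xi_Q$ means $b_Q/2$. The likelihood ratio of the record is $\prod_{Q\text{ met}}(1+b_Q\xi_Q/2)$.

Under $\mathbb P$, the sign $\xi_Q$ is fair given that $Q$ is missed, hence also given that $Q$ is met. By (7), the two laws of the record satisfy
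$$\mathrm{KL}(\mathbb P\|\mathbb P_b)=-\frac12\sum_Q\pi_Q\log\Big(1-\frac{b_Q^2}4\Big)\le\frac16\sum_Q\pi_Qb_Q^2\le\frac16.$$
Pinsker's inequality bounds their total variation distance by $0.29$.

Under either law, $G$ has variance at most $64\epsilon^2$. By (8) and Chebyshev's inequality, $\hat g$ is within $18\epsilon$ of the mean of $G$ with probability at least $0.745$. The two means are $0$ and $\frac12\sum_Q a_Qb_Q$. If they differed by more than $36\epsilon$, the total variation distance would be at least $0.49$. Hence $\sum_Q a_Qb_Q\le72\epsilon$.

Whenever $\psi_Q(z)>0$ we have $r_Q>\rho(z)/(16k)$. Using (4), we obtain
$$\sum_{z\in\Lambda:\ \rho(z)\ge8k}\lambda(z)\min\Big\{1,\sqrt{\rho(z)/(256k^2v)}\Big\}\le144\epsilon.\tag{9}$$

**Step 6: the network.** By (5), Lemma 2 applies and gives a network with $|\Gamma|\le\ell$ and $d(z,\Gamma)\le4\sqrt k\,\rho(z)$ on $\Lambda$. By the choice of $\ell$, the sites in (9) contribute at most $144\epsilon$ to the required sum. The other sites of $\Lambda$ have $d(z,\Gamma)/\ell\le\epsilon^2$ and contribute at most $\epsilon$. The sites outside $\Lambda$ also contribute at most $\epsilon$. ∎

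### A.2 The Hard Instances

*Proof of Theorem 1.* Rescale $\nu$ so that $L=2\sqrt k$, which leaves $LT_p$ unchanged. On $\mathbb Z^k\times\{1,\dots,M\}$ let
$$\mu_\nu(z,i)\propto e^{-\|z-\nu\|_1}.$$
Then $\mu_\nu/\mu_{\nu'}\le e^{2\|\nu-\nu'\|_1}$, so Assumption 1 holds. Take $g(\nu,(z,i))=x(z,i)$ and $\lambda=\int\mu_\nu\,p(d\nu)$, so that $\pi^{cut}(g)=\lambda(x)$.

**The kernels.** Let $R_\nu$ redraw $i$ uniformly and update each coordinate of $z$ independently by a Metropolis step that proposes $\pm1$ with probability $1/4$ each.

Consider one coordinate and fix a mode of its distribution. The stationary flow across any edge equals $(1-e^{-1})/4$ times the mass of the side not containing the mode. For any set, either it or its complement omits the mode and is covered by these sides of its boundary edges. The conductance is therefore at least $(1-e^{-1})/4$.

A reversible chain with conductance $\phi$ has spectral gap at least $\phi^2/8$ (Lawler and Sokal, 1988). The coordinate chains are lazy and so have nonnegative spectrum. The tensor product $R_\nu$ thus has spectral gap at least an absolute constant $\gamma>0$.

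Let $K_\nu=\exp\{(R_\nu-\mathrm{Id})/(\gamma\tau)\}$. This kernel is reversible and satisfies Assumption 2. One call performs a Poisson number of $R_\nu$-steps, with mean $1/(\gamma\tau)$.

**The labels.** Represent each state by an independent uniform label in $[0,1]$, and take densities with respect to counting measure. At any other point of $[0,1]$, let the density and $g$ vanish and let the kernels stay put. There are countably many labels, so a query at a point not previously returned hits a label with probability zero. Almost surely, the method interacts only with states already returned to it.

Stop the method before it spends more than $B$, repeat it an absolute constant number of times, and take the median. The result fails with probability at most $1/400$ and always costs at most $CB$. It makes at most $CB/\tau$ initial draws and, in expectation, at most $CB/\tau$ steps of the kernels $R_\nu$.

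**The sampling term.** Let the signs be independent with common mean either $0$ or $5\epsilon$. In either case the estimate is within $2\epsilon$ of that mean with probability at least $199/200$. The two laws of the run are therefore at total variation distance at least $0.99$.

The expected number of distinct states returned is at most $CB/\tau$. By the chain rule, the Kullback–Leibler divergence between the two laws is at most $C\epsilon^2B/\tau$. Pinsker's inequality gives
$$B\ge c\,\tau\epsilon^{-2}.\tag{10}$$

**The travel term.** An explorer can simulate the method, generating labels as they are needed. Each $R_\nu$-step adds at most one site to $V$. An initial draw at site $z$ adds a path of at most $\|z\|_\infty$ sites, and $\mathbb E\|z\|_\infty\le2k$. So Lemma 1 applies with $v=1+CkB/\tau$. Let $\Gamma$ and $\ell$ be as given there.

Draw $\nu\sim p$ and then $(z,i)\sim\mu_\nu$. We have $\mathbb E\|z-\nu\|\le2k$ and $d(\nu,\Gamma)\le d(z,\Gamma)+\|z-\nu\|$. Hence
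$$\Phi_p(\Gamma,\ell)\le146\epsilon+\sqrt{2k/\ell}\le150\epsilon.$$
Together with (10), this gives $L\,T_p(150\epsilon)\le2\sqrt k\,\ell\le Ck^4B/\tau$. Combining this bound with (10) proves the theorem. ∎

*Proof of the lower bound in Corollary 2.* Rescale so that $L=1$. Divide each cube $z+[0,1)^k$ into $M$ equal slabs, and let $g$ equal $x(z,i)$ on slab $i$. Let $\lambda(z,i)$ be the cut-posterior mass of that slab. It is at most $1/M$ because the Gaussian density is at most $1$.

Take medians as above. Each operation exposes at most one new sign, so the argument for (10) gives $B\ge c\epsilon^{-2}$. To simulate a transition, an explorer adds at most one site more than the length of the proposal, hence at most two sites on average. An initial draw adds at most $1+\sqrt k$ sites on average. Lemma 1 therefore applies with $v=1+C\sqrt k\,B$. Finally $\mathbb E\|\lfloor\theta\rfloor-\nu\|\le2k$, so the preceding argument gives $T_p(150\epsilon)\le\ell\le C_kB$. ∎

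## Appendix B: Proof of Theorem 2

**Lemma 3.** *Fix $\hat p$, $\Gamma$ and the destination $\nu$ of an excursion, and let $\theta$ be its final particle. Write $\bar g_\nu=\mu_\nu(g(\nu,\cdot))$ and $\beta_m=\mathbb E[Y_m\mid\theta]-\bar g_\nu$. Averaging over all particle moves, including those in Step 3,*
$$\mathbb E|\beta_m|\le\sqrt2\,e^{-m},\qquad\mathbb ED_j^2\le34/m_j\quad(j\ge1).$$

*Proof.* Suppose a particle's law has a density with squared $L^2$ norm at most $2$ relative to the current conditional posterior. By Assumption 1, changing the cut value by at most $1/L$ raises this bound to at most $2e$. A kernel and its adjoint have the same norm on mean-zero functions. By Assumption 2, the move then lowers the bound to $1+e^{-2}(2e-1)<2$. By induction, the bound $2$ holds for $\theta$ and for every later state $\theta_t$ of a $P_\nu$-chain.

Let $f=g(\nu,\cdot)-\bar g_\nu$, so that $|f|\le2$ and $\|f\|_{L^2(\mu_\nu)}\le1$. Cauchy–Schwarz gives $\mathbb E|P_\nu^sf(\theta_t)|\le\sqrt2e^{-s}$. This proves the first claim and also $\mathbb E\beta_m^2\le3e^{-m}$. It further gives $|\mathbb Ef(\theta_t)f(\theta_{t+s})|\le2\sqrt2e^{-s}$, and summing yields $\mathbb E(Y_m-\bar g_\nu)^2\le7/m$.

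The copies averaged in $D_j$ are independent given $\theta$. The mean squared distance of their average from $\bar g_\nu$ is therefore at most
$$3e^{-m_{j-1}}+\frac{m_{j-1}}{m_j}\cdot\frac7{m_{j-1}}\le\frac{10}{m_j}.$$
Hence $\mathbb ED_j^2\le2(7+10)/m_j$. ∎

*Proof of Theorem 2.* We exclude five events, each of probability at most $1/25$.

**The cut draws.** By Chebyshev's inequality, outside one such event,
$$\Big|\int\bar g_\nu\,d\hat p-\pi^{cut}(g)\Big|\le\epsilon/4.$$
For $\ell'=T_p(\epsilon/150)+1/L$, fix a network $\Gamma'$ with $|\Gamma'|\le\ell'$ and $\Phi_p(\Gamma',\ell')\le\epsilon/150$. By Markov's inequality, $\Phi_{\hat p}(\Gamma',\ell')\le\epsilon/4$ outside a second event, and then
$$\ell\le T_p(\epsilon/150)+2/L.\tag{11}$$

From now on condition on $\hat p$ and $\Gamma$. The choice of $\Gamma$ gives
$$\hat p(A^c)\le\epsilon/4,\qquad H\le J+\tfrac\epsilon4\sqrt{L\ell}.\tag{12}$$
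Direct calculation gives $\mathbb E_qw^2=ZH$ and $\mathbb E_q\kappa=H/Z$. Cauchy–Schwarz gives $ZH\ge\hat p(A)^2\ge1/2$. The definition of the levels gives $I<J$, $\ m_j\ge2m_{j-1}$ and $m_I\le150/\epsilon$.

**The error.** Let $\mathcal F$ be generated by the particles stored in Step 3. The levels in (2) telescope, so
$$\mathbb E[\hat g\mid\mathcal F]=\int_A\big(\bar g_\nu+\mathbb E[\beta_{m_I}\mid\nu,\mathcal F]\big)\,\hat p(d\nu).$$
By Lemma 3, the second term contributes at most $\sqrt2e^{-m_I}\le\epsilon/100$ in expected absolute value. Outside a third event it contributes at most $\epsilon/4$.

Given $\mathcal F$, the summands of (2) are independent. Lemma 3 and $|D_0|\le1$ give
$$\mathbb E\operatorname{Var}(\hat g\mid\mathcal F)\le ZH\Big(\frac1{n_0}+\sum_{j=1}^I\frac{34}{n_jm_j}\Big)\le\frac{35ZH}{n_0}\le\frac{\epsilon^2}{400}.$$
Outside a fourth event, $|\hat g-\mathbb E[\hat g\mid\mathcal F]|\le\epsilon/4$. Restricting to $A$ adds at most $\epsilon/4$ by (12), so the total error is at most $\epsilon$.

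**The cost.** In units of $\tau$, Step 3 costs at most $2L\ell+2$. A term at level $j$ costs at most $L\,d(\nu,\Gamma)+2+6m_j$. Moreover,
$$\sum_jn_j\le2n_0+J\le3n_0,\qquad\sum_jn_jm_j\le n_0J^2+2m_I\le2n_0J^2.$$
By (12), the expected cost of all terms is at most
$$Cn_0\,\mathbb E_q\kappa\le CH^2\epsilon^{-2}\le C(J^2\epsilon^{-2}+L\ell).$$
Outside a fifth event, the cost is at most $25$ times its expectation. Substituting (11) completes the proof. ∎

*Proof of Corollary 1.* Run Steps 1–4 with $J=1$ and $P_\nu=K_\nu^t$. Return the average of $w(\nu)g(\nu,\theta)$ over $n_0$ excursions. The expected conditional variance is at most $ZH/n_0$, and the expected number of moves is at most $C(\epsilon^{-2}+L\ell)$. Only the bias needs a new argument.

Write $\eta=cn^{-3}$. For $|f|\le1$, let $F=P_\nu f-\mu_\nu(f)$ and $s=\operatorname{sign}F$. The law with density $1+(s-\mu_\nu(s))/2$ is bounded by $2\mu_\nu$, and integrating $F$ against it gives $\mu_\nu|F|\le4\eta$. Since $|F|\le2$, Cauchy–Schwarz and the $\chi^2$ bound yield
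$$\mu_{\nu'}|F|\le\sqrt{24\eta}\qquad\text{whenever }\|\nu-\nu'\|\le1/L.\tag{13}$$

Each move therefore adds at most $C\sqrt\eta$ to the total variation distance between the particle's law and the current conditional posterior. Under (11), every particle results from at most $Cn$ moves. Apply (13) with $f=g(\nu,\cdot)$ to the last move of an excursion. The bias given $\mathcal F$ then has expected absolute value at most $Cn\sqrt\eta\le C\sqrt c\,\epsilon$. This is at most $\epsilon/100$ when $c$ is small enough. ∎

## Appendix C: Proof of Proposition 1

*Part (a).* Put $\zeta=1/(2k-2)$, so that $\alpha_*=k\zeta=\frac12+\zeta$, and let $\omega_j=2^{j(\alpha_*-\alpha)}$. We show that for large $\ell$,
$$\inf_{|\Gamma|\le\ell}\Phi_p(\Gamma,\ell)\asymp\ell^{-\alpha_*}\Big(\sum_{1\le2^j\le\ell}\omega_j^{1/(1+\zeta)}\Big)^{1+\zeta}.\tag{14}$$
By Hölder's inequality, the right side is the minimum of $\ell^{-1/2}\sum_j\omega_j\ell_j^{-\zeta}$ over positive $\ell_j$ with $\sum_j\ell_j\le\ell$.

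For the upper bound, note that a network of length at most $\ell_j$ can come within $O((2^{jk}/\ell_j)^{1/(k-1)})$ of every point of $[-2^j,2^j]^k$. A connected grid of parallel segments does this, and the origin alone suffices when $\ell_j=O(2^j)$. Take the union of these networks. The $j$th dyadic shell has mass $O(2^{-j\alpha})$ and contributes $O(\ell^{-1/2}\omega_j\ell_j^{-\zeta})$. Shells beyond radius $\ell$ contribute $O(\ell^{-\alpha})$, which is absorbed by the last summand in (14).

For the lower bound, fix $\Gamma$ with $|\Gamma|\le\ell$. For $1\le2^j\le\ell$, let $B_j=(2^j,2^{j+1})^k$ and $\ell_j=2^j+|\Gamma\cap B_j|$, so that $\sum_j\ell_j\le3\ell$. Divide $B_j$ into $h^k$ subcubes of side $\delta=2^j/h$, where $h=\lceil(8\ell_j/2^j)^{1/(k-1)}\rceil$.

If $\Gamma$ comes within $\delta/4$ of the centre of a subcube, it has length at least $\delta/4$ in the interior of that subcube. This happens for at most $4\ell_j/\delta\le h^k/2$ subcubes. So $d(\cdot,\Gamma)\ge\delta/8$ on a fixed fraction of the volume of $B_j$. This cube therefore contributes
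$$\Omega\big(2^{-j\alpha}\sqrt{\delta/\ell}\big)=\Omega\big(\ell^{-1/2}\omega_j\ell_j^{-\zeta}\big).$$
Summing over $j$ proves (14).

In the three cases, (14) has order $\ell^{-\alpha_*}$, $\ \ell^{-\alpha_*}(\log\ell)^{1+\zeta}$ and $\ell^{-\alpha}$. Inverting gives the stated rates.

Normal and uniform densities are bounded by a multiple of $(1+\|\nu\|)^{-k-2}$, so the first upper bound applies to them. They are bounded below on some cube that avoids the origin. The argument above, applied to that single cube, gives the matching lower bound.

*Part (b).* Let $R=a\epsilon^{-1/\alpha}$ and $h=\lceil(4\epsilon S)^{1/k}\rceil$. Divide $[R,2R]^k$ into $h^k$ equal subcubes, and shrink each by half about its centre. The resulting cubes are at mutual distance at least $R/(2h)$. Each has mass $\Omega(R^{-\alpha}h^{-k})$, which is at least $1/S$ if the constant $a$ is small enough.

Each cube therefore contains a draw with probability at least $1-e^{-1}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $h^k/2\ge2\epsilon S$ cubes are occupied with probability tending to one. A path that omits at most $\epsilon S$ draws visits at least $\epsilon S$ of them. Its length is at least
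$$(\epsilon S-1)\frac R{2h}=\Omega\big(\epsilon^{-1/\alpha}(\epsilon S)^{1-1/k}\big)=\Omega\big(\epsilon^{-1/\alpha-1+1/k}\big).\qquad∎$$

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Buttazzo, G., Oudet, E. and Stepanov, E. (2002). Optimal transportation problems with free Dirichlet regions. In *Variational Methods for Discontinuous Structures*. Birkhäuser.

Chan, T. M. (1998). Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20.

Childs, A. M., Cleve, R., Deotto, E., Farhi, E., Gutmann, S. and Spielman, D. A. (2003). Exponential algorithmic speedup by a quantum walk. *Proc. STOC*.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Few, L. (1955). The shortest path and the shortest road through $n$ points. *Mathematika* 2.

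Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.* 36.

Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24.

Gupta, A., Kleinberg, J., Kumar, A., Rastogi, R. and Yener, B. (2001). Provisioning a virtual private network: a network design problem for multicommodity flow. *Proc. STOC*.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309.

Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

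Liu, Y. and Goudie, R. J. B. (2022). Stochastic approximation cut algorithm for inference in modularized Bayesian models. *Stat. Comput.* 32.

Lovász, L. and Vempala, S. (2006). Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *J. Comput. System Sci.* 72.

Mahalanobis, P. C. (1940). A sample survey of the acreage under jute in Bengal. *Sankhyā* 4.

Marion, J., Mathews, J. and Schmidler, S. C. (2023). Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist.* 51.

Mathews, J., Gopalan, G., Gattiker, J., Smith, S. and Francom, D. (2024). Sequential Monte Carlo for cut-Bayesian posterior computation. arXiv:2406.07555.

Mosconi, S. and Tilli, P. (2005). Γ-convergence for the irrigation problem. *J. Convex Anal.* 12.

Plummer, M. (2015). Cuts in Bayesian graphical models. *Stat. Comput.* 25.
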